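# A Short Proof of the Optimal Labeling Theorem for Coincident Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Coincident anomaly detection (CoAD) trains two models on two views of unlabeled data by maximizing a score $\hat F_\beta$. Humble, Zhang, O'Shea, Darve and Ratner proved that this score is a lower bound on the supervised $F_\beta$. They also determined its maximizer when the normal and anomalous classes overlap in both views. Their proof of the second result passes through two structure theorems, a comparison lemma and eight candidate solutions. We replace this chain by one inequality: once the denominator of the score is cleared, no pair of models beats a weighted average of two explicit pairs. The argument uses only elementary algebra and needs fewer side conditions. We also give short, separate proofs of the lower bound and the two structure theorems.

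## 1 Introduction

A fault in a large instrument often shows up in two data streams that are otherwise unrelated. CoAD [1] uses this in place of labels. Each stream has its own model, the two models are rewarded for flagging the same events, and their disagreements are used to estimate how many of these coincidences are accidental.

The theory in [1] answers two questions: whether the resulting score is conservative, and which models maximize it. The first has a short proof. Most of the work goes into the second, and ends in the optimal labeling theorem (Theorem 2.5 below). The original proof first reduces to threshold rules by locating a stationary point of the score. It then removes fractional labels by a case analysis of first and second derivatives. Finally, it orders the regions of each view, lists the eight remaining solutions and compares them.

Our starting point is that the lower bound almost answers the second question too. Its proof in [1] ends by discarding a factor, the probability of the normal class. If that factor is kept, the bound is an equality at both solutions named in the optimal labeling theorem. It can then certify their optimality directly, with no need to classify their competitors.

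### 1.1 Contributions

The theorems are due to [1]. What we add is the following.

1. We prove the optimal labeling theorem for all $\beta\in[0,\infty]$, with the same critical value of $\beta$. The proof uses neither structure theorem, no calculus and no enumeration. Two of the four original side conditions are dropped.
2. We reduce the lower bound to a one-line computation, valid for continuous as well as categorical outputs.
3. We derive the structure theorems from the Neyman–Pearson exchange and one identity, which shows that the false-positive estimate is concave in the fractional label.
4. We state a convention about the overlaps that the original proof uses tacitly, and show that the theorem is false without it (Section 4.1).

## 2 Coincident Learning

The views $s$ and $q$ are functions of a hidden random state. Let $A$ be the event that the state is anomalous, and put $\alpha=\mathbb P(A)\in(0,1)$ and $\bar\alpha=1-\alpha$. A pair of models consists of measurable functions $p_s=p_s(s)$ and $p_q=p_q(q)$ with values in $[0,1]$. A model is *categorical* if its values lie in $\{0,1\}$. All proofs are in the Appendix.

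### 2.1 CoAD Objective

Write $\mu_s=\mathbb E[p_s]$ and $\mu_q=\mathbb E[p_q]$, both assumed less than $1$. The coincidence rate and the estimated rate of false positives are

$$
J=\mathbb E[p_sp_q],\qquad D=\frac{\mu_s-J}{1-\mu_q}\cdot\frac{\mu_q-J}{1-\mu_s}.
$$

Both factors of $D$ are nonnegative. For categorical models they equal $\mathbb E[p_s\mid p_q=0]$ and $\mathbb E[p_q\mid p_s=0]$. For $J>0$ the score is

$$
\hat F_\beta=\frac{(1+\beta^2)(J-D)}{J+\alpha\beta^2}=\frac{J-D}{(1-\omega)J+\omega\alpha},\qquad \omega=\frac{\beta^2}{1+\beta^2}.
$$

The second form includes the precision $\hat P=\hat F_0$ at $\omega=0$ and the recall $\hat R=\hat F_\infty$ at $\omega=1$. The supervised quantities $F_\beta$, $P$ and $R$ are obtained by replacing $D$ with the true rate of false positives, $\mathrm{FP}=\mathbb E[p_sp_q\mathbf 1_{A^c}]$.

Let $a_1,a_0$ be the means of $p_s$ given $A$ and $A^c$ respectively, and let $b_1,b_0$ be those of $p_q$. The models are *no worse than random* if $a_1\ge a_0$ and $b_1\ge b_0$. The views are *conditionally independent* if they are independent given $A$ and given $A^c$. In that case

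$$
J=\alpha a_1b_1+\bar\alpha a_0b_0,\qquad \mathrm{FP}=\bar\alpha a_0b_0. \tag{1}
$$

**Theorem 2.1 (lower bound).** *If the views are conditionally independent and the models are no worse than random, then*

$$
D\ge a_0b_0. \tag{2}
$$

*Hence $\mathrm{FP}\le\bar\alpha D\le D$, the rate of true positives is at least $J-D$, and $\hat F_\beta\le F_\beta$ for every $\beta\in[0,\infty]$.*

**Corollary 2.2.** *Under the same hypotheses, $D\le\mu_s\mu_q$.*

### 2.2 Properties of CoAD

As in [1], the score is maximized over *feasible* pairs, meaning those with $J>0$ and $\mu_s,\mu_q\le\frac12$.

We state the two structure theorems first. They do not require conditional independence, and our proof of Theorem 2.5 does not use them. Fix $p_s$ with $\mu_s\in(0,\frac12]$, and put $w=w(q)=\mathbb E[p_s\mid q]$. A *threshold rule* is a model

$$
p^{\tau,\rho}=\mathbf 1\{w>\tau\}+\rho\,\mathbf 1\{w=\tau\},\qquad \tau,\rho\in[0,1].
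$$

**Theorem 2.3.** *For every feasible $p_q$, some feasible threshold rule scores at least as well.*

**Theorem 2.4.** *That rule can be chosen to have $\rho\in\{0,1\}$ or mean $\frac12$. In particular, on a finite data set the maximum is attained by such a rule, and a non-categorical model can be the unique maximizer only if $\mu_q=\frac12$.*

We turn to overlapping classes. Let $B$ be the event that $s$ lies in $s(A)\cap s(A^c)$, and let $C$ be the corresponding event for $q$. Outside $B$ the view $s$ determines the class, and outside $C$ the view $q$ does. Set

$$
g=\mathbb P(B^c\mid A),\quad h=\mathbb P(C^c\mid A),\quad u=\mathbb P(B\mid A^c),\quad v=\mathbb P(C\mid A^c).
$$

In [1] an overlap is pure noise, inside which a model cannot tell the classes apart. The proof there expresses this by giving $p_s$ a single value on $B$ and $w$ a single value on $C$. We use this convention in the following weak form.

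> **(N)** The model $p_s$ has the same conditional mean on $A\cap B$ as on $A^c\cap B$. The same holds for $p_q$ with $C$. (A comparison involving a null event imposes no condition.)

This covers both ways of reading [1]. If the models assign one value to each overlap, then (N) holds whatever the distribution. If instead $s$ is independent of the class given $B$, and $q$ is independent of the class given $C$, then (N) holds for *all* models.

**Theorem 2.5 (optimal labeling).** *Suppose the views are conditionally independent and $\mathbb P(A\cup B),\mathbb P(A\cup C)\le\frac12$. Name the views so that $g\ge h$, and suppose $g>0$. For every $\beta\in[0,\infty]$, the maximum of $\hat F_\beta$ over feasible pairs satisfying (N) is attained by one of*

$$
\pi_0=(\mathbf 1_{A\setminus B},\ \mathbf 1_{A\cup C}),\qquad \pi_1=(\mathbf 1_{A\cup B},\ \mathbf 1_{A\cup C}).
$$

*If $g+uv<1$, then $\pi_0$ is optimal for $\beta\le\beta_{\rm crit}$ and $\pi_1$ is optimal for $\beta\ge\beta_{\rm crit}$, where*

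$$
\beta_{\rm crit}^2=\frac{g\,uv}{\alpha\,(1-g-uv)}.
$$

*If $g+uv\ge1$, then $\pi_0$ is optimal for all $\beta$.*

So the unambiguous regions receive their true labels, $C$ is always flagged, and $B$ is flagged once $\beta$ reaches $\beta_{\rm crit}$.

To compare hypotheses, the four side conditions in [1] read as follows in our notation:

1. $\mathbb P(A\cup B),\mathbb P(A\cup C)\le\frac12$;
2. $gh>0$;
3. $\bar\alpha(1-u)(1-v)\ge\bar\alpha^2(1-u)(1-v)$, which always holds;
4. $g+u\le1$.

We use only the first and part of the second. Since $v<1$, the fourth allows $g+uv\ge1$ only if $u=0$ and $g=1$. In that case $B$ is null and $\pi_0=\pi_1$ almost surely. Theorem 2.5 therefore covers every case treated in [1].

## 3 Related Work

### 3.1 Learning from two views

The closest work is [1], whose journal version is [2]. Our comparisons refer to the arXiv text. Later papers apply CoAD to tokamak data [3], accelerator faults [4] and gravitational waves [5]. We know of no other approach to Theorems 2.3–2.5.

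Conditionally independent views are the setting of co-training [6], where Dasgupta, Littman and McAllester [7] bound error rates by disagreement rates. The ABCD method of particle physics estimates a background from two independent cuts in a similar way [8]. Inequality (2) belongs to this line of work and is an intermediate step in [1]. Our proof of it is that argument with the denominators cleared. The new step is to use its equality cases to solve the optimization problem.

### 3.2 Optimizing ratio metrics

Replacing a ratio by a linear expression at a fixed level is Dinkelbach's device [9]. Puthiya Parambath, Usunier and Grandvalet [10] use such a reduction for supervised $F$-measures. It does not settle our problem on its own, because $D$ is nonlinear and both models vary. The exchange step in the proof of Theorem 2.3 is that of Neyman and Pearson [11]. Both devices are written out in the Appendix, which relies on no outside theorem.

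## 4 Example

### 4.1 Noisy and informative overlaps

Let $\alpha=\frac14$ and $0<\varepsilon<\frac13$. Given the class, draw $s$ and $q$ independently from the following law.

| value | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| given $A$ | $0$ | $\varepsilon$ | $\frac12-\varepsilon$ | $\frac12$ |
| given $A^c$ | $\frac23$ | $\frac13-\varepsilon$ | $\varepsilon$ | $0$ |

The overlap in each view is $\{1,2\}$, so $g=h=\frac12$ and $u=v=\frac13$. All four side conditions of [1] hold. At $\beta=1$, the pairs $\pi_0$ and $\pi_1$ score $\frac23$ and $\frac{16}{21}$ for every $\varepsilon$.

For $\varepsilon=\frac15$ the two rows are proportional on the overlap. Every pair then satisfies (N), and Theorem 2.5 gives the global maximum, with $\beta_{\rm crit}^2=\frac47$.

For small $\varepsilon$, consider the feasible pair $(\mathbf 1\{s\ge2\},\mathbf 1\{q\ge2\})$, which violates (N). It has $a_1=b_1=1-\varepsilon$ and $a_0=b_0=\varepsilon$. As $\varepsilon\to0$ we get $J,\mu_s,\mu_q\to\frac14$ and $D\to0$, so $\hat F_1\to1$. This pair eventually beats both $\pi_0$ and $\pi_1$. The convention that overlaps are noise therefore cannot be omitted, either here or in [1].

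### 4.2 Limitations

Theorem 2.5 concerns exact conditional independence and global maxima. It says nothing about sampling error or about the convergence of training. We do not revisit the gradient formulas in the appendix of [1], on which none of the results above depend.

## 5 Conclusion

The inequality that makes the CoAD score conservative also identifies its maximizer. Together with one product identity, it handles every pair of models that is no worse than random. The constraint $\mu_s,\mu_q\le\frac12$ handles the remaining pairs.

## A Appendix

### A.1 CoAD Objective (Proofs)

**Proof of Theorem 2.1.** By conditional independence and $a_1\ge a_0$,

$$
\mu_s-J=\alpha a_1(1-b_1)+\bar\alpha a_0(1-b_0)\ \ge\ a_0(1-\mu_q).
$$

So the first factor of $D$ is at least $a_0$. By symmetry the second is at least $b_0$, which gives (2). The other claims follow from (1) and the definitions. ∎

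**Proof of Corollary 2.2.** By (1), $J-\mu_s\mu_q=\alpha\bar\alpha(a_1-a_0)(b_1-b_0)\ge0$. Hence the two factors of $D$ are at most $\mu_s$ and $\mu_q$. ∎

### A.2 Properties of CoAD (Proofs)

We first clear the denominator. Let $M\ge0$ be the score of some feasible pair, and put $\kappa=1-M(1-\omega)$. For every feasible pair,

$$
\hat F_\beta-M\quad\text{has the same sign as}\quad \kappa J-D-M\omega\alpha. \tag{3}
$$

At the pair with score $M$ we have $\kappa J=D+M\omega\alpha\ge0$, so $0\le\kappa\le1$.

The proof of Theorem 2.5 uses only (1), (2) and (3), and can be read next.

**Proof of Theorem 2.3.** The constant model $\frac12$ is feasible and has score $0$, so we may assume that $p_q$ has score $M\ge0$. Choose $\tau\in[0,1]$ with $\mathbb P(w>\tau)\le\mu_q\le\mathbb P(w\ge\tau)$. Then choose $\rho_0\in[0,1]$ so that $p^{\tau,\rho_0}$ has mean $\mu_q$. Pointwise,

$$
(w-\tau)(p^{\tau,\rho_0}-p_q)\ge0.
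$$

Taking expectations shows that replacing $p_q$ by $p^{\tau,\rho_0}$ does not decrease $J=\mathbb E[wp_q]$. The means are unchanged, so the new pair is feasible and neither factor of $D$ increases. By (3), its score is at least $M$. ∎

**Proof of Theorem 2.4.** Keep $M$, $\tau$ and $\rho_0$ from the previous proof. Let $[0,\bar\rho]$ be the set of $\rho\in[0,1]$ for which $p_q=p^{\tau,\rho}$ has mean at most $\frac12$. On this interval, $J$ and $z=1-\mu_q\ge\frac12$ are affine in $\rho$.

Put $L=\mathbb E[(\tau-w)_+]$, so that $0\le L\le\mathbb E[1-w]=1-\mu_s$. Since $(w-\tau)(1-p_q)=-(\tau-w)_+$, we have

$$
\mu_s-J=\tau z-L,\qquad \mu_q-J=(1-\mu_s-L)-(1-\tau)z.
$$

Multiplying these and dividing by $z$ gives

$$
(1-\mu_s)D=(\text{an affine function of }z)-\frac{L(1-\mu_s-L)}{z}.
$$

Thus $D$ is concave in $\rho$, and $\psi(\rho)=\kappa J-D-M\omega\alpha$ is convex, with $\psi(\rho_0)\ge0$.

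Both endpoints of $[0,\bar\rho]$ give rules of the required form, so we are done if $\rho_0$ is an endpoint. Otherwise convexity gives $\psi(\bar\rho)\ge0$ or $\psi(0)>0$. In the first case $J>0$ at $\bar\rho$, because $J$ is nondecreasing in $\rho$. In the second case $J>0$ at $0$, because $\kappa J\ge\psi(0)$. Either way that endpoint is feasible, and by (3) it scores at least $M$.

On a finite data set there are only finitely many rules of this form, so the best feasible one is a maximizer. ∎

**Proof of Theorem 2.5.** Both $\pi_0$ and $\pi_1$ are feasible and satisfy (N). At $\pi_0$ we have $J=\mu_s=\alpha g$, so $D=0$. At $\pi_1$ we have $J=\alpha+\bar\alpha uv$, and the two factors of $D$ are $u$ and $v$.

Let $M>0$ be the larger of their two scores, take $\kappa$ as in (3), and put $\nu=1-\kappa\bar\alpha\ge0$. The values of $\kappa J-D$ at $\pi_0$ and $\pi_1$ are

$$
\ell_0=\kappa\alpha g\ge0,\qquad \ell_1=\kappa\alpha-\nu uv,
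$$

and both are at most $M\omega\alpha$. By (3), it suffices to find, for each feasible pair satisfying (N), some $\lambda\in[0,1]$ with

$$
\kappa J-D\le(1-\lambda)\ell_0+\lambda\ell_1. \tag{4}
$$

*Case 1: both models are no worse than random.* Let $t,r\in[0,1]$ be the common means in (N) of $p_s$ on $B$ and of $p_q$ on $C$ (arbitrary if the overlap is null). Take $\lambda=tr$. Then $a_0\ge ut$ and $b_0\ge vr$, so $a_0b_0\ge uv\lambda$. Also $a_1\le g+(1-g)t$ and $b_1\le h+(1-h)r\le g+(1-g)r$. Multiplying these two bounds gives

$$
a_1b_1\le g+(1-g)tr-g(1-g)(1-t)(1-r)\le g+(1-g)\lambda.
$$

By (1) and (2),

$$
\kappa J-D\le\kappa\alpha\,a_1b_1-\nu\,a_0b_0\le\kappa\alpha\bigl(g+(1-g)\lambda\bigr)-\nu uv\lambda=(1-\lambda)\ell_0+\lambda\ell_1.
$$

*Case 2: some model is worse than random.* Take $\lambda=4\mu_s\mu_q\le1$, and put $d=(\frac12-\alpha)/\bar\alpha$. The hypothesis $\mathbb P(A\cup B),\mathbb P(A\cup C)\le\frac12$ says exactly that $u,v\le d$.

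If $a_1<a_0$, then (1) gives $J\le a_0\mu_q$, and we always have $a_0\le\mu_s/\bar\alpha$. The case $b_1<b_0$ is symmetric. In both cases

$$
J\le\frac{\mu_s\mu_q}{\bar\alpha}=\frac{\lambda}{4\bar\alpha}=\lambda(\alpha+\bar\alpha d^2).
$$

Using this bound and $\mu_q\le\frac12$,

$$
\frac{\mu_s-J}{1-\mu_q}\ge\frac{\mu_s}{\bar\alpha}\Bigl(1-\frac{\alpha}{1-\mu_q}\Bigr)\ge2d\mu_s.
$$

Likewise the other factor of $D$ is at least $2d\mu_q$, so $D\ge\lambda d^2$. Therefore

$$
\kappa J-D\le\lambda(\kappa\alpha-\nu d^2)\le\lambda\ell_1,
$$

which implies (4) because $\ell_0\ge0$.

So $M$ is the maximum, and it remains to see which pair attains it. By cross-multiplication,

$$
\hat F_\beta(\pi_1)-\hat F_\beta(\pi_0)=\frac{\alpha(1-uv)}{\alpha+(1-\omega)\bar\alpha uv}-\frac{g}{(1-\omega)g+\omega}
$$

has the sign of $\omega\alpha(1-g-uv)-(1-\omega)guv$. If $g+uv\ge1$, this is never positive. Otherwise it has the sign of $\beta^2-\beta_{\rm crit}^2$. ∎
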